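\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\noindent}

\begin{document}

\title{Can rejecting customers at random increase waiting?\\
A steady-state analysis of multi-server queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rejecting each arrival with a fixed probability is the simplest form of admission control. With Poisson arrivals it only lowers the arrival rate, so one expects it to shorten delays.

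We show that in the stationary $\mathrm{M}/\mathrm{GI}/c+\mathrm{GI}$ queue, with independent service and patience times of finite mean, this is guaranteed if and only if $c=1$. With deterministic service and fixed total capacity, one patience distribution and one pair of arrival rates give a counterexample for all $c\ge2$ at once. For each $c\ge2$, an open dense set of service distributions admits a counterexample. These examples are heavily overloaded.

We then determine the limiting steady state for deterministic service, when the arrival rate $\lambda$ is large and a fraction of order $\lambda^{-2}$ of the customers is willing to wait. The gaps between service completions follow a Gibbs distribution whose energy is proportional to the mean wait, and rejection raises its temperature. In this regime every fixed rejection probability increases the mean wait of admitted customers. For suitable parameters the ratio approaches $2c/(c+1)$.
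\end{abstract}

\section{Introduction}

Overloaded call centers and computing platforms protect their customers by turning some of them away. A natural way to do so is \emph{random thinning}: every arrival is admitted with the same probability, whatever the state of the system. Such a dispatcher cannot select long jobs and cannot create bursts. If demand is Poisson, the controlled system is just the original one with a lower arrival rate.

When customers react to the delay they face, the benefit of admission control is not automatic. Jacobovic and Stiebel~\cite{JS} showed that rejections can raise the workload of a single-server queue if service requirements depend on patience. They also showed that, under independence, every policy reduces the workload during the initial busy period. This suggests that dependence is the source of the trouble, and leads to the following question about the standard multi-server model:
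\begin{quote}\centering
\emph{If service and patience times are independent, does a lower Poisson arrival rate always mean shorter delays in steady state?}
\end{quote}

The answer is yes for one server and no for every larger number. The reason is that a waiting time depends on how the completions of the different servers are spaced. In a loss system the busy servers have independent phases, at any arrival rate. We show that, under heavy demand and with regular service times, a few patient customers are enough to push the servers into an evenly staggered pattern. This shortens the time until the next server becomes free.
\begin{quote}\centering
\emph{Heavy demand can organize the servers, and admission control can destroy that organization.}
\end{quote}

\subsection{Contributions}

Throughout, arrivals are Poisson, and service and patience times are independent with finite means.
\begin{itemize}
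\item We give explicit bounds, uniform in $c\ge2$, for a queue with deterministic service and two patience values. They show that thinning can raise the abandonment probability of the patient customers from nearly $0$ to nearly $1/4$ or more, and raise the mean wait (Theorem~\ref{thm:uniform}). With one server, thinning always reduces the stationary workload (Proposition~\ref{prop:one}).
\item For every $c\ge2$, we show that the service distributions for which thinning can increase the mean wait, under some hyperexponential patience law, form an open dense set (Theorem~\ref{thm:generic}).
\item For deterministic service, we find the limiting stationary law throughout the transition from independent to staggered servers (Theorem~\ref{thm:gibbs}). The limiting mean wait is strictly decreasing in the scaled arrival rate.
\end{itemize}

\subsection{Related literature}

The closest work is \cite{JS}, from which we take the question and the use of stochastic order to define effectiveness. Its counterexamples are transient, use a time-dependent policy, and rely on dependence between service and patience. Bodas and Jacobovic~\cite{BJ} compared busy-period functionals under thinning and allowed such dependence. Both papers treat one server.

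For several servers with exponential service, Baccelli and H\'ebuterne~\cite{BH} found the stationary offered wait explicitly, and their formula shows that it increases stochastically with the arrival rate. Other monotonicity results for queues with impatience appear in \cite{BE,JD}. For general service times, Ziya, Ayhan, Foley and Pek\"oz~\cite{Ziya} proved that random thinning cannot decrease the fraction of the remaining arrivals who are served. Mukherjee, Li and Goldberg~\cite[Section~1.6]{MLG} survey such comparisons and give a sample path on which an extra arrival reduces the number in the system. We know of no earlier example in which the stationary wait in an $\mathrm{M}/\mathrm{GI}/c+\mathrm{GI}$ queue decreases with the arrival rate.

Liu and Whitt~\cite{LW} showed that an overloaded queue with deterministic service retains its initial pattern of completions for a long time. We ask which pattern is eventually selected. Patience laws with an atom at zero, which we use, appear for example in Whitt~\cite{Whitt}.

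Several tools are borrowed. Giving the $k$-th joining customer the same service time in two systems is a classical device, used in \cite{Sonderman} and \cite{JS}; Lemma~\ref{lem:greedy} is a comparison of that kind. The product-form computation in Lemma~\ref{lem:stationary} is a cyclic version of those of Harrison and Williams~\cite{HW} and O'Connell and Ortmann~\cite{OO}. The use of an oscillation bound in Lemma~\ref{lem:tight} follows Williams~\cite{Williams}.

\subsection{Structure of the paper}

Section~\ref{sec:model} describes the model. Section~\ref{sec:effective} defines effectiveness, settles the single-server case, and explains what changes with more servers. Section~\ref{sec:counter} contains the counterexamples. Section~\ref{sec:gibbs} states the limit theorem and its consequences, and Section~\ref{sec:proof} proves it. Section~\ref{sec:conclusion} concludes.

\section{Model description}\label{sec:model}

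\subsection{Baseline model: no admission control}

\paragraph*{Primitives.}
There are $c$ identical servers, working first-come, first-served. Customers arrive according to a Poisson process of rate $\lambda$. Each has a service time $S\sim G$ in $(0,\infty)$ and a patience time $Y\sim H$ in $[0,\infty)$.
\begin{itemize}
\item[\textbf{(A1)}] The arrival process, the service times and the patience times are all mutually independent.
\item[\textbf{(A2)}] Both $m\equiv\E S$ and $\E Y$ are finite.
\end{itemize}

\paragraph*{Workload dynamics.}
Let $W_t\in[0,\infty)^c$ be the vector of workloads of the servers. Its positive coordinates decrease at unit rate. The \emph{offered wait} $V_t$ is its smallest coordinate. A customer arriving at time $T$ joins if and only if $V_{T-}\le Y$, and then adds $S$ to a smallest coordinate. The same process describes the system in which everybody enters and abandons when his patience runs out.

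By \textbf{(A1)}, we may give the $k$-th \emph{joiner} the $k$-th term of an independent IID sequence $S_1,S_2,\ldots$ without changing the law of the process. We do so after this section.

\paragraph*{Steady state.}
A customer arriving at $T$ has left by $T+Y+S$. Once the initial work is gone, the queue is therefore empty whenever the infinite-server queue with holding times $Y+S$ is empty. Hence $W_t$ is regenerative with finite mean cycle length, and it converges in law. Write $W$ and $V=V(\lambda)$ for the stationary variables. The \emph{mean wait} of a customer, until service or abandonment, is
\[
w(\lambda)\equiv\E\min\{V(\lambda),Y\},\qquad Y\text{ independent of }V(\lambda).
\]

We give distributions of finite mean the Wasserstein topology, that is, weak convergence together with convergence of means.

\begin{lemma}\label{lem:cont}
For fixed $c$ and $\lambda$, the mean wait is continuous in $(G,H)$, and the law of $V$ is weakly continuous in $(G,H)$.
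\end{lemma}
\pf Let $(G_n,H_n)\to(G,H)$. Along a subsequence of any given subsequence, couple the marks of each customer so that $\sum_n(\E|S^n-S|+\E|Y^n-Y|)<\infty$. Then $\sup_n(S^n+Y^n)$ is integrable. The stationary infinite-server queue with these holding times is empty at some negative time, and all our systems are empty at that time.

Only finitely many customers arrive between then and time $0$. Each compares his deadline $T+Y$ with the time at which a server becomes free. If all servers are busy, that time is an earlier arrival epoch plus a sum of service times, so ties have probability zero. By induction, all joining decisions agree for large $n$. Thus $V_0^n\to V_0$ almost surely, and dominated convergence gives the claim about $w$. $\blacksquare$

\subsection{Admission-controlled model}

The dispatcher admits each arrival with probability $p\in(0,1)$, independently of everything else. An admitted customer then acts as in the baseline model. The stationary offered wait is therefore $V(p\lambda)$, and the mean wait of an admitted customer is $w(p\lambda)$.

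\section{Effective admission control}\label{sec:effective}

\subsection{Stochastic comparison in steady state}

\begin{definition}
Thinning is \emph{effective in steady state} if $V(p\lambda)\preceq_{\mathrm{st}}V(\lambda)$. It \emph{backfires} if $w(p\lambda)>w(\lambda)$.
\end{definition}

Since $v\mapsto\E\min\{v,Y\}$ is nondecreasing, thinning that backfires is not effective in steady state. It is then not effective in the path-space sense of \cite{JS} either, because that order passes to limiting distributions.

\subsection{The coupling for a single server}

The following elementary result shows that the restriction $c\ge2$ in our theorems is necessary.

\begin{proposition}\label{prop:one}
If $c=1$, thinning is effective in steady state for all $G,H,\lambda$ and $p$.
\end{proposition}
\pf Let $\omega_k$ be the wait of the $k$-th joiner. Given the past, with $\omega_{k-1}+S_{k-1}=u$, the probability that $\omega_k\le z$ is
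\[
\exp\Big(-\lambda\int_z^u\P(Y\ge v)\,dv\Big),\qquad 0\le z\le u.
\]
This is nonincreasing in $u$ and in $\lambda$. Starting both systems empty and using the same service times, we can thus couple them so that each $\omega_k$ is no larger under thinning.

The server idles before the $k$-th service only if $\omega_k=0$, and then for an exponential time whose rate is the arrival rate. So the long-run joining rate is no larger under thinning. Finally, $\P(V>z)$ is the joining rate times the long-run average of $(\omega_k+S_k-z)^+-(\omega_k-z)^+$, which is nondecreasing in $\omega_k$. $\blacksquare$

\subsection{What changes with several servers}

This subsection is informal. Let service times be constant, let $\lambda$ be large, and suppose that only a small fraction $\eta$ of the customers is willing to wait. The servers are almost always busy. Their completion times, modulo the service time, form $c$ slowly moving points on a circle.

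A server that finds nobody waiting idles for a time of order $1/\lambda$, which shifts its point. A server that finishes long after its predecessor is more likely to find somebody waiting, so on average it shifts less. Long gaps therefore tend to shrink.

In one round of services this restoring drift is of order $\eta$, while the variance of the shifts is of order $\lambda^{-2}$. Their ratio is $\eta\lambda^2$. When it is large the gaps are nearly equal. Thinning lowers it and makes the gaps uneven. An arrival is more likely to fall into a long gap, and so waits longer.

\section{Counterexamples}\label{sec:counter}

\subsection{Model setup for the counterexamples}\label{sec:setup}

From now on, unless stated otherwise,
\[
H=(1-\eta)\delta_0+\eta F,\qquad 0<\eta<1,
\]
where $F$ is a law on $(0,\infty)$ with finite mean $\bar y$. Customers with positive patience are called \emph{patient}. They arrive at rate $\alpha\equiv\eta\lambda$. With $Y^\circ\sim F$ independent of everything else, put
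\[
b(v)\equiv\E\min\{v^+,Y^\circ\},\qquad v\in\mathbb{R}.
\]
This function is nondecreasing, $1$-Lipschitz and bounded by $\bar y$, and $w=\eta\,\E b(V)$.

For the $k$-th joiner, let $A_k$ be his arrival time, $D_k$ the time at which a server becomes available to him, and $B_k=\max\{A_k,D_k\}$ the beginning of his service. Put $A_0=B_0=0$. All three sequences are nondecreasing, and $V_t=(D_k-t)^+$ on $[A_{k-1},A_k)$.

Let $\chi_k$ indicate that $A_k<D_k$. Counting the patient arrivals whose deadlines reach $D_k$ gives
\begin{equation}\label{eq:chi}
\P(\chi_k=0\mid\text{past})=e^{-\alpha b(D_k-A_{k-1})}.
\end{equation}
If $\chi_k=0$, the $k$-th joiner is the first arrival after $\max\{A_{k-1},D_k\}=\max\{B_{k-1},D_k\}$. Hence
\begin{equation}\label{eq:rec}
B_k=\max\{B_{k-1},D_k\}+J_k,\qquad J_k=(1-\chi_k)E_k/\lambda.
\end{equation}
Here, on an enlarged probability space, $E_k$ is standard exponential and independent of $\chi_k$ and of the past.

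If $S\equiv c$, the workloads never differ by more than $c$, whether we start empty or in steady state. The servers can then be used cyclically: $D_1\le\dots\le D_c$ are the initial workloads, and
\begin{equation}\label{eq:cyclic}
D_{k+c}=B_k+c.
\end{equation}

Let $\tau\equiv\lim_k B_k/k$ be the reciprocal of the throughput. Then $\iota\equiv c\tau-m\ge0$ is the mean idle time per service. The next lemma says that if the servers idle little, many patient customers must be getting served.

\begin{lemma}\label{lem:flow}
We have $\alpha\,\P(0<V\le Y^\circ)\ge(1-\lambda\iota)/\tau$.
\end{lemma}
\pf Poisson arrivals see time averages, so
\begin{equation}\label{eq:flow}
1/\tau=\lambda\P(V=0)+\alpha\P(0<V\le Y^\circ).
\end{equation}
Also, $\P(V=0)$ is at most the mean number of idle servers, which is $c-m/\tau=\iota/\tau$. $\blacksquare$

\subsection{Counterexample 1: one example for every number of servers}

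We fix the total service capacity at one and divide it among $c$ servers.

\begin{theorem}[Counterexample 1]\label{thm:uniform}
Let $c\ge2$, $S\equiv c$, $Y^\circ\equiv1$ and $z\in[0,1]$.
\begin{enumerate}
\item[(a)] For all $\lambda$ and $\eta$,
\[
\P(V>z)\ge\Big(1-\frac z2\Big)^2-\frac2\lambda-\frac{\eta\lambda^2}{6}.
\]
\item[(b)] If $\eta\le1/16$ and $\lambda\sqrt\eta\ge\log(1/\eta)$, then
\[
\P(V>z)\le1-z+\frac{\eta\lambda}{2}+\frac{4}{\lambda\sqrt\eta}.
\]
\end{enumerate}
In particular, if $\eta\le10^{-8}$, $\lambda=\eta^{-3/4}$ and $p=\eta^{1/2}$, then thinning backfires for every $c\ge2$, and
\[
\P\big(V(\lambda)>1\big)\le5\eta^{1/4},\qquad
\P\big(V(p\lambda)>1\big)\ge\tfrac14-3\eta^{1/4}.
\]
\end{theorem}
\pf Start the system empty. Note that $\tau\ge1$.

\step{Step 1: A recursion for the gaps.}
Let $X_k\equiv(D_k-B_{k-1})^+\in[0,c]$, so that $B_k-B_{k-1}=X_k+J_k$. For $k\ge c+2$, \eqref{eq:cyclic} gives $D_k-D_{k-1}=X_{k-c}+J_{k-c}$. Since $B_{k-1}\ge D_{k-1}+J_{k-1}$,
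\begin{equation}\label{eq:X}
X_k\le\big(X_{k-c}+\xi_k+\chi_{k-1}E_{k-1}/\lambda\big)^+,\qquad
\xi_k\equiv(E_{k-c}-E_{k-1})/\lambda.
\end{equation}
Because $c\ge2$, the two exponentials are distinct. So $\xi_k$ is symmetric and independent of $X_{k-c}$, with $\E\xi_k^2=2/\lambda^2$ and $\E|\xi_k|^3=6/\lambda^3$.

\step{Step 2: Proof of (a).}
Define
\[
q(x)\equiv(x-z)^+-(1-z^2/4)\,x^++z(1-z/2).
\]
Let $f(0)=0$, let $f'(x)=\int_0^xq$ on $[0,2]$, and let $f'=0$ elsewhere. Explicitly,
\[
f'(x)=\begin{cases}(1-z/2)\,x\,[\,z-(1+z/2)x/2\,],&0\le x\le z,\\ z^2(2-x)^2/8,&z\le x\le2.\end{cases}
\]
Thus $f'$ is Lipschitz and
\[
0\le f'\le\frac{z^2(2-z)}{2(2+z)}\le\frac16.
\]
Moreover $q$ is $1$-Lipschitz, and $f''\le q$ almost everywhere because $q\ge0$ outside $[0,2]$. By \eqref{eq:X}, Taylor's formula and $\P(\chi_{k-1}=1)\le\alpha$,
\[
\E f(X_k)\le\E f(X_{k-c})+\frac{\E q(X_{k-c})}{\lambda^2}+\frac1{\lambda^3}+\frac{\alpha}{6\lambda}.
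\]
Since $f$ is bounded, summation gives
\begin{equation}\label{eq:q}
\liminf_{n\to\infty}\frac1n\sum_{k\le n}\E q(X_k)\ge-\frac1\lambda-\frac{\eta\lambda^2}6.
\end{equation}

On the disjoint intervals $(B_{k-1},B_{k-1}+X_k)$ we have $V_t\ge D_k-t$. Therefore
\[
\sum_{k\le n}(X_k-z)^+\le\int_0^{B_n}\mathbf{1}_{\{V_t>z\}}dt,
\qquad\text{while}\qquad
\sum_{k\le n}X_k\ge B_n-\sum_{k\le n}E_k/\lambda.
\]
The $q(X_k)$ are bounded, so by Fatou's lemma the left side of \eqref{eq:q} is at most
\[
\tau\P(V>z)-(1-z^2/4)\tau+1/\lambda+z(1-z/2).
\]
Rearranging and dividing by $\tau\ge1$ proves (a).

\step{Step 3: An exponential bound on the idle time.}
Assume the conditions of (b), and put
\[
\theta\equiv\lambda\sqrt\eta,\qquad
\gamma\equiv\frac{\theta}{\lambda-\theta}\le\frac43\sqrt\eta,\qquad
a\equiv1+\gamma e^{-\alpha},\qquad a'\equiv2\eta e^\theta\ge2.
\]
With $u=D_k-B_{k-1}$, \eqref{eq:chi} and \eqref{eq:rec} give
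\begin{equation}\label{eq:exp}
\E\big[e^{\theta B_k}\mid\text{past}\big]
\le e^{\theta\max\{B_{k-1},D_k\}}\big(1+\gamma e^{-\alpha b(u)}\big)
\le a\,e^{\theta D_k}+a'e^{\theta B_{k-1}}.
\end{equation}
The last inequality is clear for $u\le0$ and for $u\ge1$. For $0<u<1$ it follows from
\[
\gamma(e^{-\alpha u}-e^{-\alpha})\le\gamma\alpha(1-u)\le\tfrac43\eta\theta(1-u)\le2\eta e^{\theta(1-u)}=a'e^{-\theta u}.
\]

Define $\kappa>0$ by $ae^{-\theta\kappa}+a'e^{-\theta}=1$. By \eqref{eq:cyclic}, \eqref{eq:exp} and induction, $\E e^{\theta B_k}\le Ce^{\theta(1+\kappa/c)k}$ for a constant $C$. Markov's inequality gives $\tau\le1+\kappa/c$, that is, $\iota\le\kappa$. Since $\theta\kappa=\log a-\log(1-2\eta)$,
\[
\lambda\kappa\le\frac{e^{-\alpha}}{1-\sqrt\eta}+\frac{2\sqrt\eta}{1-2\eta}\le e^{-\alpha}+\frac{15}4\sqrt\eta.
\]

\step{Step 4: Proof of (b).}
As $\sqrt\eta/\alpha=1/\theta$, we obtain
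\[
\frac{1-\lambda\kappa}{\alpha}\ge1-\frac\alpha2-\frac{15}{4\theta}.
\]
If the right side is not positive, (b) is trivial. Otherwise $\kappa<1/\lambda$, so $1/\tau\ge1-1/(2\lambda)\ge1-1/(8\theta)$. Lemma~\ref{lem:flow} now yields $\P(V>1)\le\alpha/2+4/\theta$. Between consecutive joins, $V_t$ spends at most $1-z$ time units in $(z,1]$. So $\P(z<V\le1)\le(1-z)/\tau\le1-z$, and (b) follows.

\step{Step 5: Choice of parameters.}
For the stated parameters, the error terms in (b) at rate $\lambda$ sum to at most $5\eta^{1/4}$. Those in (a) at rate $p\lambda$ sum to at most $3\eta^{1/4}$. Integrating over $z\in[0,1]$ gives
\[
w(\lambda)/\eta\le\tfrac12+5\eta^{1/4}<\tfrac7{12}-3\eta^{1/4}\le w(p\lambda)/\eta.\quad\blacksquare
\]

\subsection{Counterexample 2: an open dense set of service distributions}

The effect does not require service times of small variance.

\begin{theorem}[Counterexample 2]\label{thm:generic}
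Fix $c\ge2$.
\begin{enumerate}
\item[(a)] Let $G$ be supported on finitely many positive multiples of some $h>0$, and let $F$ be exponential. Then thinning backfires for some $\eta,\lambda,p$.
\item[(b)] Consider the set of $G$ for which thinning backfires for some $\lambda$, some $p$, and some mixture $H$ of two exponential laws. This set is open and dense among the laws on $(0,\infty)$ with finite mean.
\end{enumerate}
\end{theorem}

The idea is that the queue is at least as fast as a schedule which keeps the servers staggered by force. By Lemma~\ref{lem:flow}, it must then serve about as many patient customers as that schedule does, or more.

\begin{lemma}\label{lem:greedy}
Start the queue empty. Select customers with arrival times $\tilde A_1<\tilde A_2<\cdots$, and choose nondecreasing times $\tilde B_k$, each between the arrival time and the deadline of the $k$-th selected customer. Suppose that the intervals $[\tilde B_k,\tilde B_k+S_k)$ can be assigned to $c$ servers without overlap. Then $B_k\le\tilde B_k$ for all $k$.
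\end{lemma}
\pf We show by induction that $A_k\le\tilde A_k$ and $B_k\le\tilde B_k$. The time $D_k$ is the $c$-th largest of the numbers $B_i+S_i$, $i<k$, or zero if $k\le c$. At most $c-1$ of the numbers $\tilde B_i+S_i$, $i<k$, exceed $\tilde B_k$. Hence $D_k\le\tilde B_k$. The $k$-th selected customer thus arrives after $A_{k-1}$ with a deadline of at least $D_k$. The $k$-th joiner is the first such customer, so $A_k\le\tilde A_k$ and $B_k=\max\{A_k,D_k\}\le\tilde B_k$. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:generic}:}
For (a), scale time so that $G$ is supported on integers with greatest common divisor one. In Steps 1 and 2, $\alpha>0$ is fixed and $\lambda\to\infty$.

\step{Step 1: A staggered schedule.}
We first define nominal starting times $t_1<t_2<\cdots$. Server $j$ has its first nominal start at $j/c$. If the $k$-th nominal start belongs to server $j(k)$, that server's next one is at $t_k+S_k$. The nominal starts of the servers form independent aperiodic renewal processes on the lattices $j/c+\mathbb{Z}$. Put $t_0=0$ and $\Gamma_k\equiv t_k-t_{k-1}\ge1/c$.

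Each server carries a delay $Z_j$, initially zero. With $\tilde B_0=0$, let
\[
r_k\equiv\max\{t_k+Z_{j(k)},\tilde B_{k-1}\}.
\]
Select the first customer who arrives after $\tilde B_{k-1}$ with a deadline of at least $r_k$. Let $\tilde B_k$ be the maximum of $r_k$ and his arrival time, and reset $Z_{j(k)}$ to $\tilde B_k-t_k$.

Fix a large integer $N$. Block $i$ consists of the jobs with $t_k\in(iN,(i+1)N]$. After each block, raise all delays to their maximum, and let $\Lambda_i$ be the increase of this common value over block $i$. Delays never decrease, so the schedule satisfies the conditions of Lemma~\ref{lem:greedy}.

\step{Step 2: The idle time of the schedule.}
Condition on the service times. As in \eqref{eq:chi}, the schedule has the same law as the one generated by
\[
\tilde B_k-r_k=\mathbf{1}\big\{U_k\le e^{-\alpha b(r_k-\tilde B_{k-1})}\big\}E_k/\lambda,
\]
with independent uniform variables $U_k$ and standard exponential variables $E_k$.

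A block contains at most $cN$ jobs. Let $R$ be the sum of $E_k/\lambda$ over the block. Job $k$ raises the maximal delay by at most $E_k/\lambda$, so all delays stay within $R$ of their common initial value. Hence $t_k+Z_{j(k)}-\tilde B_{k-1}\ge\Gamma_k-R$.

If $R<1/c$, it follows that $r_k=t_k+Z_{j(k)}$. Job $k$ then adds at most
\[
\mathbf{1}\{U_k\le e^{-\alpha b(\Gamma_k)}+\alpha R\}E_k/\lambda
\]
to the delay of its own server. In all cases $\Lambda_i\le R$. Therefore
\[
\lambda\,\E\Lambda_i\le\E\max_j\sum_{k\in\text{block }i,\ j(k)=j}\mathbf{1}\{U_k\le e^{-\alpha b(\Gamma_k)}\}E_k+(\alpha+c)\lambda\,\E R^2.
\]
The last term is $O(1/\lambda)$, uniformly in $i$.

Consider the superposition of the stationary versions of the $c$ lattice renewal processes, shifted by a common uniform variable on $[0,1]$. It has intensity $c/m$. Let $\Gamma$ be the gap preceding a typical point, and put $\zeta\equiv\E e^{-\alpha b(\Gamma)}$. A shift by $1/c$ permutes the lattices, so this gap has the same law for the points of each server.

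The ages of the renewal processes at integer times form a finite irreducible aperiodic Markov chain. By its ergodic theorem, each of the $c$ sums above, divided by $N$, tends to $\zeta/m$ in $L^1$ as $N\to\infty$, uniformly in $i$.

Since $t_k/k\to m/c$, Lemma~\ref{lem:greedy} and Fatou's lemma give
\[
\tau\le\frac mc\Big(1+\sup_i\frac{\E\Lambda_i}{N}\Big).
\]
Letting $\lambda\to\infty$ and then $N\to\infty$, we obtain $\limsup\lambda\iota\le\zeta$ and $\tau\to m/c$. By Lemma~\ref{lem:flow},
\begin{equation}\label{eq:star}
\liminf_{\lambda\to\infty}\P(V\le Y^\circ)\ge\frac cm\cdot\frac{1-\zeta}{\alpha}
\ \xrightarrow[\alpha\downarrow0]{}\ \frac cm\E b(\Gamma)=\P(V^*\le Y^\circ).
\end{equation}
Here $V^*$ is the time from $0$ to the next point of the superposition; its density is $(c/m)\P(\Gamma>v)$.

\step{Step 3: Comparison with independent servers.}
Put $\bar G_e(z)\equiv m^{-1}\int_z^\infty\P(S>v)\,dv$, and let $V^\dagger$ have tail $\bar G_e(z)^c$. Write $z=n+u$, with $n\ge0$ an integer and $0\le u<1$.

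A stationary lattice renewal process misses $n$ consecutive lattice points with probability $\bar G_e(n)$. Also, $\bar G_e$ is linear on $[n,n+1]$. So both $\P(V^*>z)$ and $\P(V^\dagger>z)$ have the form
\[
\E\big[\bar G_e(n)^{c-K}\,\bar G_e(n+1)^K\big],\qquad \E K=cu.
\]
For $V^*$, the variable $K$ counts the lattices with $n+1$ points in $(0,z]$, and takes only the values $\lfloor cu\rfloor$ and $\lceil cu\rceil$. For $V^\dagger$, it is binomial.

The expression in brackets is convex in $K$. Jensen's inequality for its linear interpolation gives $\P(V^*>z)\le\P(V^\dagger>z)$. For $0<z<1/c$ the inequality is strict, as $1-cz/m<(1-z/m)^c$. Since $Y^\circ$ is exponential, there is a number $d$ with
\[
\P(V^*>Y^\circ)<d<\P(V^\dagger>Y^\circ).
\]

\step{Step 4: Choice of parameters.}
For $\eta=0$ we have Erlang's loss system. Given the number of busy servers, their residual service times are independent with tail $\bar G_e$ \cite{Takacs}. The probability that all are busy tends to one as the arrival rate grows. So we may fix a rate $\lambda'$ at which $\P(V>Y^\circ)>d$ when $\eta=0$. By Lemma~\ref{lem:cont}, this remains true for small $\eta$.

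By \eqref{eq:star}, we may fix $\alpha$ so that $\P(V>Y^\circ)<d$ at rate $\lambda=\alpha/\eta$ for all small $\eta$. For exponential $F$ we have $w=\eta\bar y\,\P(V>Y^\circ)$. Thinning with $p=\lambda'/\lambda$ therefore backfires for small $\eta$, which proves (a).

By Lemma~\ref{lem:cont}, the strict inequality survives when $\delta_0$ is replaced by an exponential law of small mean. The same lemma shows that the set in (b) is open. It is dense because the laws in (a) are dense. $\blacksquare$

\begin{remark}\normalfont
The set in (b) contains the point masses, and hence all Erlang laws of sufficiently high order. Monotonicity thus fails even when service and patience times are both of phase type.
\end{remark}

\section{The steady state under heavy overload}\label{sec:gibbs}

Theorem~\ref{thm:uniform} compares systems in which $\eta\lambda^2$ is very small and very large. We now describe the transition between them.

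\subsection{The limit theorem}

Let $\Delta\equiv\{g\in[0,\infty)^c:\sum_jg_j=c\}$. For $\beta\ge0$, define
\[
\psi(v)\equiv\int_0^vb(u)\,du,\qquad
\cE(g)\equiv\sum_{j=1}^c\psi(g_j),\qquad
\mu_\beta(dg)\equiv\frac{e^{-\beta\cE(g)}\,dg}{\int_\Delta e^{-\beta\cE}}\quad\text{on }\Delta.
\]
If completions recur periodically with gaps $g$, then $\cE(g)/c$ is the mean wait of a lone patient customer who arrives at a uniformly distributed time.

\begin{theorem}\label{thm:gibbs}
Fix $c\ge2$ and $F$, and let $S\equiv c$. Suppose that $\lambda\to\infty$ and $\eta\lambda^2\to\beta\in[0,\infty)$. Then the sorted stationary workload vector converges in law to the sorted version of
\[
\big((U+g_1+\dots+g_j)\bmod c\big)_{1\le j\le c},
\]
where $g\sim\mu_\beta$ and $U$ is independent and uniform on $[0,c)$. Consequently, for $z\ge0$,
\[
\P(V>z)\to\frac1c\int\sum_j(g_j-z)^+\,d\mu_\beta,
\qquad
\frac w\eta\to\bar w(\beta)\equiv\frac1c\int\cE\,d\mu_\beta.
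\]
The function $\bar w$ is strictly decreasing. If $Y^\circ\ge c$ almost surely, then also $\E V\to\bar w(\beta)$, and
\[
\bar w(0)=\frac c{c+1},\qquad\lim_{\beta\to\infty}\bar w(\beta)=\frac12.
\]
\end{theorem}

\subsection{Consequences for admission control}

\begin{corollary}\label{cor:main}
Fix $c\ge2$ and $F$, and let $S\equiv c$.
\begin{enumerate}
\item[(a)] For every $p\in(0,1)$ and $\beta>0$, thinning backfires at $\lambda=\sqrt{\beta/\eta}$ for all sufficiently small $\eta$.
\item[(b)] If $Y^\circ\ge c$ almost surely, then for every $\varepsilon>0$ there are $\eta,\lambda,p$ for which both $w(p\lambda)/w(\lambda)$ and $\E V(p\lambda)/\E V(\lambda)$ exceed $2c/(c+1)-\varepsilon$.
\item[(c)] In the setting of (a), suppose that only the customers with zero patience are thinned. For all sufficiently small $\eta$, this increases the mean number of waiting customers, counting those who later abandon.
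\end{enumerate}
\end{corollary}
\pf Thinning replaces $\beta$ by $p^2\beta$, which gives (a). For (b), take $\beta$ large and $p^2\beta$ small. In (c), $\alpha$ is unchanged, and the limit of $\eta\lambda^2=\alpha\lambda$ becomes $p\beta$. By Little's law the mean number waiting is $\alpha\E b(V)$, so it is multiplied by a factor tending to $\bar w(p\beta)/\bar w(\beta)>1$. $\blacksquare$

\begin{remark}\normalfont
These results are consistent with \cite{Ziya}. Thinning helps an admitted customer with zero patience to find an idle server. Those who lose are the customers willing to wait. We do not claim that thinning of both classes increases the queue length.
\end{remark}

\section{Proof of Theorem~\ref{thm:gibbs}}\label{sec:proof}

We first study a system of reflected Brownian particles on a circle. We then show that the completion times of the servers approximate it.

\subsection{The limiting particle system}

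For $x\in\mathbb{R}^c$, put $x_0\equiv x_c-c$ and $g_j\equiv x_j-x_{j-1}$, so that $\sum_jg_j=c$. All other indices are read cyclically. A triple $(x,\cB,L)$ of continuous $\mathbb{R}^c$-valued paths is a \emph{$\delta$-solution} if $x_c(0)=0$, $\cB(0)=L(0)=0$,
\begin{equation}\label{eq:sde}
x_j(t)=x_j(0)+\cB_j(t)-\beta\int_0^tb(g_j(s))\,ds+L_j(t),
\end{equation}
each $g_j\ge-\delta$, and each $L_j$ is nondecreasing and constant on intervals where $g_j>\delta$. A \emph{solution} is a $0$-solution in which $\cB$ is a standard Brownian motion. No adaptedness is required.

\begin{lemma}\label{lem:tight}
Let $(x^n,\cB^n,L^n)$ be continuous processes such that $\cB^n$ converges in law to standard Brownian motion. Suppose that $\delta_n\to0$ and that, for every $T$, the triple is a $\delta_n$-solution on $[0,T]$ with probability tending to one. Then the sequence is tight, and every limit is a solution.
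\end{lemma}
\pf Take a $\delta$-solution and an interval $[s,t]$ on which each $\cB_j-\beta\int b(g_j)$ oscillates by at most $\varepsilon$, where $\delta+2\varepsilon<1$. Put $\ell_j=L_j(t)-L_j(s)$. If $\ell_j>0$, then $g_j\le\delta$ at the last point of increase of $L_j$ in $[s,t]$. So \eqref{eq:sde} gives
\[
\ell_j\le\ell_{j-1}+\delta+2\varepsilon-g_j(s).
\]
If all $\ell_j$ were positive, summing would give $0\le c(\delta+2\varepsilon)-c<0$. Hence some $\ell_j$ vanishes, and going around the circle gives $\max_j\ell_j\le2c(\delta+\varepsilon)$.

Since $b$ and the initial values are bounded, tightness follows. The defining properties pass to locally uniform limits. $\blacksquare$

\begin{lemma}\label{lem:forget}
If two solutions have the same Brownian motion, their gaps satisfy $g(t)-g'(t)\to0$ almost surely as $t\to\infty$.
\end{lemma}
\pf The difference $Z=x-x'$ is continuous and of locally finite variation, and $g_j-g_j'=Z_j-Z_{j-1}$. It suffices to show that $\max_jZ_j-\min_jZ_j\to0$.

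\step{Step 1: This quantity never increases.}
Let $\bar Z=\max_jZ_j$. If $Z_j=\bar Z$ and $g_j=0$, then $Z_{j-1}=Z_j+g_j'$, so $Z_{j-1}=\bar Z$ too. Since the gaps sum to $c$, the sets $\{t:Z_j=\bar Z,\ g_j>0\}$ cover the time axis.

The Stieltjes measure of a continuous function of finite variation vanishes on the function's zero set. So $d\bar Z=dZ_j$ on the $j$-th set. There $dL_j=0$ and $b(g_j)\ge b(g_j')$, whence $dZ_j\le0$. Thus $\bar Z$ is nonincreasing. By symmetry, $\min_jZ_j$ is nondecreasing.

\step{Step 2: It becomes arbitrarily small.}
Fix $\varepsilon>0$ and $K$ with $(K-\beta\bar y)/c>c+4\varepsilon$. Almost surely there is an integer $n$ such that, for $0\le t\le1$,
\[
|\cB_1(n+t)-\cB_1(n)-Kt|\le\varepsilon,\qquad|\cB_j(n+t)-\cB_j(n)|\le\varepsilon\quad(j\ge2).
\]
Put $y_j=x_j-x_1\in[0,c]$. If $j\ge2$ and $g_j>0$ on $(s,t)\subset[n,n+1]$, then
\[
y_j(t)-y_j(s)\le4\varepsilon-(K-\beta\bar y)(t-s),
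\]
which forces $t-s<1/c$. Hence for each $t\in[n+1/c,n+1]$ there is $s\in[t-1/c,t]$ with $g_j(s)=0$ and $y_j(t)\le y_{j-1}(s)+4\varepsilon$.

Iterating from $j=c$ and $t=n+1$ gives $y_c(n+1)\le4c\varepsilon$. The same holds for $x'$, so $\max_jZ_j-\min_jZ_j\le8c\varepsilon$ at time $n+1$. $\blacksquare$

\begin{lemma}\label{lem:stationary}
There is a solution with $g(t)\sim\mu_\beta$ for every $t$.
\end{lemma}
\pf Write $v_-=\max\{-v,0\}$. For $M\ge1$, let $\varphi(v)=\beta\psi(v)+Mv_-^2/2$, and consider
\[
dx_j=d\cB_j-\varphi'(g_j)\,dt.
\]
This is \eqref{eq:sde} with $L_j=M\int(g_j)_-$. The gaps form a diffusion with Lipschitz coefficients on the hyperplane $\sum_jg_j=c$.

Let $\partial_j$ be the derivative along $e_j-e_{j+1}$, and let $\Phi=\sum_j\varphi(g_j)$. The generator of the gaps is
\[
\frac12\sum_j\big(\partial_j^2-(\partial_j\Phi)\partial_j\big)-\sum_ja_j\partial_j,
\qquad a_j\equiv\frac{\varphi'(g_j)+\varphi'(g_{j+1})}2.
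\]
The first part is symmetric with respect to $e^{-\Phi}dg$. For the second part, both
\[
\sum_j\partial_ja_j=\frac12\sum_j\big(\varphi''(g_j)-\varphi''(g_{j+1})\big),\qquad
\sum_ja_j\partial_j\Phi=\frac12\sum_j\big(\varphi'(g_j)^2-\varphi'(g_{j+1})^2\big)
\]
vanish almost everywhere. So the generator of any smooth compactly supported function integrates to zero against $e^{-\Phi}dg$. For a well-posed martingale problem, this implies that the normalized measure is stationary (Echeverr\'ia's theorem, \cite[Theorem~4.9.17]{EK}). Start the gaps in this law.

The function $\exp(-\frac14\sum_j(g_j)_-^2)$ is integrable on the hyperplane, and the normalizing constant is at least $\int_\Delta e^{-\beta\cE}$. Hence the stationary law tends to $\mu_\beta$ as $M\to\infty$, and $\E(g_j)_-^r=O(M^{-r/2})$ for each $r>0$.

Apply It\^o's formula to $(g_j)_-^4$. Its drift is bounded in absolute value by
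\[
4(g_j)_-^3\big(M(g_j)_-+M(g_{j-1})_-+\beta\bar y\big)+12(g_j)_-^2,
\]
whose mean is $O(1/M)$. Its martingale part has variance $O(M^{-3})$ on $[0,T]$. Therefore $\E\sup_{t\le T}(g_j(t))_-^4=O(1/M)$. Lemma~\ref{lem:tight} applies with $\delta=M^{-1/8}$, and any limit has the required property. $\blacksquare$

\subsection{Convergence of the queue}

Start the queue in steady state, and use the notation of Section~\ref{sec:setup}. Note that $\alpha\to0$. The number of waiting joiners is at most the number of patient customers whose deadlines have not passed, which has mean $\alpha\bar y$. Together with \eqref{eq:flow}, this gives
\begin{equation}\label{eq:rare}
\P\big(W\notin(0,c]^c\big)\le1/\lambda+\alpha\bar y\to0,\qquad\E(V-c)^+\le c\alpha\bar y\to0.
\end{equation}

\step{Step 1: All idle periods are short.}
By \eqref{eq:rec}, the idle time before the $k$-th service is
\[
I_k\equiv B_k-D_k=O_k+J_k,\qquad O_k\equiv(B_{k-1}-D_k)^+.
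\]
For $i\le k$ we have $\max\{B_i,D_k\}\le\max\{B_{i-1},D_k\}+E_i/\lambda$, and $B_{(k-c)^+}\le D_k$. Thus $I_k\le(c/\lambda)\max_{i\le k}E_i$.

Fix $T$ and put $\delta=\lambda^{-1/2}$. With probability tending to one, $I_k\le\delta$ for all $k\le c(\lambda^2T+3)$. The pathwise estimates below are made on this event.

\step{Step 2: The queue is an approximate solution.}
For $k=nc+j$ with $1\le j\le c$, define
\[
x_j(n/\lambda^2)\equiv D_k-D_c-n(c+1/\lambda),\qquad
L_j(n/\lambda^2)\equiv\sum_{i<n}O_{ic+j},
\]
and interpolate linearly. By \eqref{eq:cyclic}, the increment of $x_j$ in step $n$ is
\begin{equation}\label{eq:inc}
O_k+(E_k-1)/\lambda-\chi_kE_k/\lambda.
\end{equation}
For $k\ge2$, the gap $g_j(n/\lambda^2)$ equals $D_k-D_{k-1}$ if $j\ge2$, and $D_k-B_{k-1}$ if $j=1$. In both cases
\begin{equation}\label{eq:gap}
-\delta\le D_k-B_{k-1}\le g_j(n/\lambda^2)\le D_k-B_{k-1}+\delta.
\end{equation}
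For $k=1$ we have $g_1(0)\ge0$ and $O_1=0$. Each gap changes by at most $\delta$ in one step. So $g_j\ge-\delta$, and $L_j$ increases only when $g_j\le2\delta$.

Define $\cB$ by \eqref{eq:sde}. To apply Lemma~\ref{lem:tight}, we must show that $\cB$ converges to Brownian motion. By Donsker's theorem, the sums of the middle terms in \eqref{eq:inc} converge to independent standard Brownian motions. It remains to check that, uniformly on $[0,T]$ and in probability,
\begin{equation}\label{eq:drift}
\sum_{n<\lambda^2t}\chi_kE_k/\lambda-\beta\int_0^tb(g_j(s))\,ds\to0.
\end{equation}

By \eqref{eq:chi}, the sum differs from
\[
\lambda^{-1}\sum_{n<\lambda^2t}\big(1-e^{-\alpha b(D_k-A_{k-1})}\big)
=\eta\sum_{n<\lambda^2t}b(D_k-A_{k-1})+O(\alpha)
\]
by a martingale of variance $O(\alpha)$. The indices with $\chi_{k-1}=1$ contribute $O(\alpha)$ in expectation to the last sum. For all other $k\ge2$ we have $A_{k-1}=B_{k-1}$, so by \eqref{eq:gap} the summand is within $\delta$ of $b(g_j(n/\lambda^2))$. Since $\eta\lambda^2\to\beta$, this proves \eqref{eq:drift}.

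\step{Step 3: From gaps to workloads.}
Let $f$ be a continuous symmetric function on the torus $(\mathbb{R}/c\mathbb{Z})^c$. Its rotation average
\[
\bar f(g)\equiv\frac1c\int_0^cf(x_1-u,\dots,x_c-u)\,du
\]
is a bounded, uniformly continuous function of the gaps of $x$.

Call $[D_{nc+1},D_{(n+1)c+1})$ the $n$-th round. Its length lies in $[c,c+\delta]$. If $t$ is in this round and $W_t\in(0,c]^c$, the workload of server $j$ is either $D_{nc+j}-t$ or $D_{(n+1)c+j}-t$. Modulo $c$, these differ by at most $\delta$. Apart from the times when $W_t\notin(0,c]^c$, the integral of $f(W_t)$ over the round is therefore $c\bar f(g(n/\lambda^2))+o(1)$, uniformly in $n\le\lambda^2T$.

By \eqref{eq:rare}, the exceptional times have vanishing expected proportion, and $D_1$ is tight. The rounds with $n<\lambda^2T$ thus cover $[0,c\lambda^2T]$ up to a set of length $o(\lambda^2)$, in probability. By stationarity,
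\begin{equation}\label{eq:avg}
\E f(W)=\E\,\frac1T\int_0^T\bar f(g(s))\,ds+o(1).
\end{equation}

\step{Step 4: Identification of the limit.}
By Step 2 and Lemma~\ref{lem:tight}, every subsequence has a further subsequence along which $(x,\cB,L)$ converges to a solution. Couple this solution with that of Lemma~\ref{lem:stationary}, so that they have the same Brownian motion and are conditionally independent given it.

By Lemma~\ref{lem:forget}, the limit of the right side of \eqref{eq:avg} tends to $\int\bar f\,d\mu_\beta$ as $T\to\infty$. The left side does not depend on $T$. Hence $\E f(W)\to\int\bar f\,d\mu_\beta$.

This is the asserted convergence modulo $c$. The limit has no coordinate equal to $0$, almost surely, so \eqref{eq:rare} gives convergence of the sorted workloads themselves.

\step{Step 5: The waiting time.}
Given $g$, the smallest coordinate of the limit has density $c^{-1}\sum_j\mathbf{1}_{\{v<g_j\}}$ on $(0,\infty)$. This yields the limits of $\P(V>z)$ and of $w/\eta=\E b(V)$.

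The function $\psi$ is convex, vanishes at $0$, and is strictly convex just to the right of $0$. So $\psi(c)>c\psi(1)$, and $\cE$ is not constant on $\Delta$. Therefore
\[
\bar w'(\beta)=-\frac1c\operatorname{Var}_{\mu_\beta}(\cE)<0.
\]

If $Y^\circ\ge c$, then $0\le V-b(V)\le(V-c)^+$, and \eqref{eq:rare} gives $\E V\to\bar w(\beta)$. In this case $\cE=\frac12\sum_jg_j^2$ on $\Delta$. Under the uniform law $\mu_0$, each $g_j^2$ has mean $2c/(c+1)$. As $\beta\to\infty$, $\mu_\beta$ concentrates at the unique minimizer $(1,\dots,1)$ of $\cE$. This gives the two extreme values. $\blacksquare$

\section{Conclusion}\label{sec:conclusion}

With one server and Poisson arrivals, independence between service and patience guarantees that random rejection reduces stationary delays. With two or more servers it does not. The spacing of the completions is a second channel through which customer behavior feeds back on congestion. Under heavy overload with deterministic service, this spacing has an explicit Gibbs limit, which becomes more regular as demand grows.

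Our examples have very high loads and few patient customers, and we have not optimized the constants. We do not know whether random thinning can backfire when demand is below capacity, or whether $2c/(c+1)$ is the largest possible factor.

\end{document}
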